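# Dividing the Work Between Transfer Learning and Active Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transfer learning can spare an active learner its cold start by giving it an initial bias. When the combination succeeds, however, the source may simply have given away the answer. We ask how much the source must reveal, and we settle the question for linear classifiers. If the source selects one of $K$ biases, the worst-case number of queries needed to label $n$ points in $\mathbb{R}^d$ is of order $n/K^{1/\lfloor d/2\rfloor}+\log(2n^d/K)$, up to constants depending only on $d$. Thus $\lfloor d/2\rfloor$ well-chosen source examples reduce the cost from $n$ queries to $O(\log n)$ on every pool, while one example fewer leaves a polynomial cost. The main step is a structural theorem: the $O(n^d)$ linear labelings of any $n$ points can be partitioned into $O(n^{\lfloor d/2\rfloor})$ classes of bounded doubling dimension. Slightly more classes suffice for a bounded disagreement coefficient, so the same threshold governs the standard guarantees for conservative learners such as IWAL CAL.**

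## I. Introduction

Active learning promises exponential savings in labels, since a binary search can label $n$ points with about $\log n$ queries. For linear classifiers this promise already fails in the plane. If the points lie on a circle and only one is positive, the learner must query blindly until it finds that point [1]. This is an extreme form of the *cold start* problem, in which the learner knows too little to ask a useful question.

Kale and Liu [2] propose to treat cold starts with *transfer learning*. In their view, a source task gives the active learner an initial *bias*. They combine source data with the IWAL CAL algorithm [3] and report that linear classifiers then need fewer target labels. They also remark that the transfer step sometimes seems to account for most of the gain, and they attribute this to IWAL CAL's caution.

This remark suggests a question: *how much of the work must transfer learning do?* In the worst case, a linear labeling of $n$ points in $\mathbb{R}^d$ takes about $d\log n$ bits to describe. A source that supplies all of them leaves nothing to learn, and a source that supplies none leaves a cold start. Somewhere in between, label queries become exponentially effective. The transition could lie near the upper end, because a learner that escapes one blind search can meet another at a finer scale.

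We show that the transition occurs at $\lfloor d/2\rfloor\log n$ bits, or about half of the total. We determine the entire trade-off between source information and label queries, up to constant factors, with no assumption on the margin or the data distribution. We then show that a slightly more informative source suffices for IWAL CAL, and also for a query bound that is polynomial in $d$. We close with matching lower bounds and a discussion of the model's limits.

## II. Related Work

To our knowledge, this trade-off has not been studied, although its endpoints are classical. With no source, $\Omega(n)$ queries are needed [1]. With no queries, a sample compression scheme recovers the labeling from $d+1$ chosen examples [4]. The best interpolation we can extract from existing results uses *cuttings* [5], or the related halfspace containers of [6]. The source names a region that leaves $O(n/K^{1/d})$ labels undetermined, and the learner queries them all. With $\lfloor d/2\rfloor$ examples, that bound is of order at least $\sqrt n$, whereas ours is $O(\log n)$.

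Closest in spirit is [7], which splits a hypothesis space into countably many easily learned subspaces to obtain target-dependent rates. We find the optimal number of such subspaces on a finite pool. The treatment of a bias as a choice of hypothesis space comes from [8], while [9] instead transfers a prior to the active learner. Other work escapes the circle example through synthetic queries [10], region queries [11], seed queries under a margin condition [12], or a bounded set of normal directions [13]. Our learner uses ordinary label queries on an arbitrary pool.

Our geometric tool is Matoušek's shallow cutting lemma [14], which is the origin of the exponent $\lfloor d/2\rfloor$. It yields a trade-off of similar shape for halfspace emptiness data structures, but it only describes labelings near one fixed labeling. Applying it recursively loses a constant factor at every scale, and hence a power of $n$ overall. We avoid this loss with a decomposition modeled on Whitney's [15]. Our learner adapts nearest neighbor search in doubling metrics [16], and the high-dimensional variant adapts the point location methods of [17], [18].

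## III. Methodology

We first define the source's role and identify a property that makes a bias easy to learn. We then construct few biases with that property. Throughout, $d\ge2$ and $\kappa=\lfloor d/2\rfloor$. Logarithms are base 2 and implicit constants depend only on $d$, unless we say otherwise.

### A. Transfer learning framework

A *pool* $P$ is a set of $n$ points in $\mathbb{R}^d$. For $U\subseteq P$, let $\mathcal H(U)$ be the set of labelings of $U$ of the form $x\mapsto\operatorname{sign}(w\cdot(x,1))$, with no point of $U$ on the boundary. The target is an unknown $f\in\mathcal H(P)$, and a query returns $f(x)$ for one $x\in P$.

**Definition 1.** *A **$(K,Q)$-scheme** for $P$ is a partition of $\mathcal H(P)$ into at most $K$ classes, called **biases**, such that a learner who is told the bias containing $f$ can identify $f$ with at most $Q$ adaptive queries. Let $Q_d(n,K)$ be the least $Q$ for which every pool of $n$ points has a $(K,Q)$-scheme.*

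This describes the most helpful possible source with $K$ outcomes. A lower bound on $Q_d(n,K)$ therefore applies to every transfer method with $K$ outcomes, such as choosing among $K$ pretrained classifiers.

### B. Active learning framework

Let $\rho(g,h)$ be the number of points on which two labelings differ. Distances to and between sets are minimum distances, with $\rho(g,\emptyset)=\infty$. Write $B(g,r)=\{h\in\mathcal H(U):\rho(g,h)\le r\}$.

For $E\subseteq\mathcal H(U)$, the *disagreement region* $\mathrm{DIS}(E)$ consists of the points on which some two members of $E$ differ. We call $|\mathrm{DIS}(E)|$ the *width* of $E$. The diameter of $E$ is at most its width. Restriction to $\mathrm{DIS}(E)$ embeds $E$ in $\mathcal H(\mathrm{DIS}(E))$, preserving distances and the widths of subsets.

Fix an integer $q\ge1$, and define the scales $s_i=32^iq$ for $i\ge0$.

**Definition 2.** *A class $\mathcal C\subseteq\mathcal H(U)$ is **$M$-thin** if*

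- *for each $i\ge1$, every subset of diameter at most $s_i$ is a union of at most $M$ sets of diameter at most $s_{i-1}$; and*
- *every subset of diameter at most $s_0$ is a union of at most $M$ sets of width at most $s_0$.*

For $q=1$ and constant $M$, this says that $(\mathcal C,\rho)$ has bounded doubling dimension. We search such a class with a standard tournament.

**Lemma 1.** *Given a nonempty $G\subseteq\mathcal H(U)$ and $r>0$, a deterministic procedure $\mathrm{Select}(G,r)$ makes $O(|G|)$ queries and returns $g\in G$. If $\rho(f,G)\le r$, then $\rho(f,g)\le4r$.*

*Proof.* Suppose two remaining candidates $g,g'$ differ on a set $V$ with $|V|>3r$. The sets $\{x\in V:h(x)\ne g(x)\}$, for $h\in\mathcal H(U)$, have VC dimension at most $d+1$. By uniform convergence [19], some multiset of $O(1)$ points of $V$ estimates all of their relative sizes to within $1/10$. Query this multiset and discard the candidate with more mistakes, breaking ties arbitrarily.

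A candidate within distance $r$ of $f$ errs on less than a third of $V$. It therefore errs on less than half of the multiset, and it survives. Repeat until all remaining candidates are within $3r$ of one another, and return any of them. ∎

---
**Algorithm 1** Active learning within an $M$-thin bias $\mathcal C$, where $|U|\le s_t$

1: Choose any $z_t\in\mathcal C$
2: **for** $i=t,t-1,\ldots,1$ **do**
3: &emsp;Split $\mathcal C\cap B(z_i,4s_i)$ into at most $M^2$ nonempty sets of diameter at most $s_{i-1}$
4: &emsp;Form $G$ by taking one member of each set
5: &emsp;Set $z_{i-1}=\mathrm{Select}(G,s_{i-1})$
6: **end for**
7: Split $\mathcal C\cap B(z_0,4s_0)$ into at most $M^2$ sets of width at most $q$
8: Query the disagreement region of each set, and discard inconsistent labelings
9: While two labelings remain, query a point where they differ and discard the wrong one
10: **return** the remaining labeling

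---

**Lemma 2.** *Algorithm 1 identifies any $f\in\mathcal C$ with $O(M^2(t+q))$ queries.*

*Proof.* The set $\mathcal C\cap B(z_i,4s_i)$ has diameter at most $s_{i+1}$, so two applications of **Definition 2** justify *Steps 3* and *7*. We have $\rho(f,z_t)\le s_t$, and **Lemma 1** maintains $\rho(f,z_i)\le4s_i$. Each iteration costs $O(M^2)$ queries. *Step 8* costs at most $M^2q$ queries and leaves at most one labeling per set, so *Step 9* costs fewer than $M^2$. The target is never discarded. ∎

### C. Constructing the biases

We use the following published result.

**Shallow cutting lemma** [14]. *Take $N$ hyperplanes in general position in $\mathbb{R}^d$, and parameters $1\le r\le N$ and $k\ge0$. The points with at most $k$ hyperplanes below them can be covered by $O\big(r^\kappa(1+kr/N)^{d-\kappa}\big)$ possibly unbounded simplices, each with its interior crossed by at most $N/r$ hyperplanes.*

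**Lemma 3.** *There is a constant $c_0\ge1$ with the following property. If $|U|\le u$, $1\le s\le u$, $R\ge1$ and $g\in\mathcal H(U)$, then $B(g,Rs)$ is a union of at most $c_0R^{d-\kappa}(u/s)^\kappa$ sets of width at most $s$.*

*Proof.* If $|U|\le s$, one set suffices. Otherwise, let $v_x=g(x)(x,1)$. The weight vector of $g$ defines a linear functional that is positive on every $v_x$. After a linear change of coordinates and positive rescaling, we may therefore write $v_x=(a_x,1)$ with $a_x\in\mathbb{R}^d$.

Every $h\in\mathcal H(U)$ differs from $g$ exactly on a set $\{x:y\cdot a_x+y_0<0\}$, where none of these expressions is zero. By perturbing and rescaling, we may assume $y_d=\pm1$. Then $h(x)\ne g(x)$ exactly when the hyperplane
$$p_d=\sum_{j<d}a_{x,j}\,p_j\pm a_{x,d}$$
lies below the point $(y_1,\ldots,y_{d-1},-y_0)$.

Thus each $h\in B(g,Rs)$ corresponds to an open cell, in one of two arrangements, with at most $Rs$ hyperplanes below it. These cells persist under a small perturbation to general position. Apply the shallow cutting lemma to both arrangements with $r=|U|/s$ and $k=Rs$. Each such cell meets the interior of some simplex. The labelings whose cells meet a given interior can disagree only at the at most $s$ points whose hyperplanes cross it. ∎

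Set $c=\lceil c_0\cdot1029^{d-\kappa}\rceil$, so that the bound in **Lemma 3** is at most $c(u/s)^\kappa$ whenever $R\le1029$.

A *minimum $s$-partition* of $F\subseteq\mathcal H(U)$ divides $F$ into as few nonempty sets of width at most $s$ as possible. We call these sets *pieces*.

**Lemma 4.** *If $E\subseteq\mathcal H(U)$ is covered by $k$ sets of width at most $s$, then $E$ contains at most $k$ pieces of any minimum $s$-partition.*

*Proof.* Otherwise, intersect the union of those pieces with each of the $k$ sets, and make the intersections disjoint. Substituting them for the pieces gives a smaller partition. ∎

We can now prove the structural theorem. The obstacle is that a labeling may have very many neighbors, as the all-negative labeling of a circle does. We show that such *crowded* labelings are themselves sparse. We then group every other labeling at a scale set by its distance from them.

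**Theorem 1.** *Let $M=8c^2$. For all integers $q\ge1$ and $t\ge0$, and every $U$ with $|U|\le s_t$, the set $\mathcal H(U)$ can be partitioned into at most $32^{\kappa t}$ classes that are $M$-thin.*

*Proof.* We assign each labeling a code of $5\kappa t$ bits, and let a class consist of all labelings with the same code. We use induction on $t$, with $q$ fixed. For $t=0$, all of $\mathcal H(U)$ has width at most $s_0$ and is thin. Now let $t\ge1$, and put $N_i=(s_t/s_i)^\kappa=2^{5\kappa(t-i)}$ for $0\le i\le t$.

*Step 1: crowded labelings are sparse.* Let $\mu_i(z)$ be the least number of sets of width at most $s_i$ that cover $B(z,3s_i)$. Define
$$Z_i=\{z\in\mathcal H(U):\mu_j(z)\ge N_j/4\text{ for some }0\le j\le i\}.$$
Then $Z_0\subseteq\cdots\subseteq Z_t=\mathcal H(U)$, where the equality holds because $N_t=1$. We claim that
$$\mu_i(z)\ge N_i/(4c)\quad\text{for all }z\in Z_i.\tag{1}$$

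Let $j\le i$ witness that $z\in Z_i$. Take an optimal cover of $B(z,3s_i)$, and intersect each of its sets with $B(z,3s_j)$. Each intersection has width at most $s_i$ and diameter at most $6s_j$. By **Lemma 3**, applied on its disagreement region, it is covered by $c(s_i/s_j)^\kappa=cN_j/N_i$ sets of width at most $s_j$. Hence $N_j/4\le\mu_j(z)\le\mu_i(z)\,cN_j/N_i$, which gives (1).

Next we claim that, for every $e\in\mathcal H(U)$,
$$Z_i\cap B(e,1026s_i)\text{ is covered by at most }4c^2\text{ balls of radius }7s_i.\tag{2}$$

Let $G$ be a maximal subset of this intersection with pairwise distances greater than $7s_i$. The balls $B(z,3s_i)$, for $z\in G$, lie in $B(e,1029s_i)$. By **Lemma 3**, the latter is covered by $cN_i$ sets of width at most $s_i$. None of these sets meets two of the smaller balls. By (1), each smaller ball meets at least $N_i/(4c)$ of them. So $|G|\le4c^2$, and maximality gives (2).

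*Step 2: layers.* Place $h$ in the layer $L_\ell$ if $\ell$ is the least index with $\rho(h,Z_\ell)\le2s_\ell$. The layers $L_0,\ldots,L_t$ partition $\mathcal H(U)$.

Suppose $h\in L_\ell$ and $h'\in L_{\ell'}$ with $\ell'\le\ell-2$. Then $\rho(h,Z_{\ell-1})>2s_{\ell-1}$, while nesting gives $\rho(h',Z_{\ell-1})\le2s_{\ell-2}$. Therefore
$$\rho(L_\ell,L_{\ell'})>s_{\ell-1}\quad\text{whenever }\ell'\le\ell-2.\tag{3}$$

*Step 3: colors.* For each layer $L_\ell$, let $j=\max\{\ell-1,0\}$, so that $j<t$. Take a minimum $s_j$-partition of $L_\ell$. We color its pieces with $N_j/2$ colors so that:

- (a) a set of diameter at most $s_{j+2}$ meets at most $4c$ pieces of any one color;
- (b) if $\ell\ge1$, distinct pieces of the same color are more than $s_j$ apart.

Color the pieces one at a time. Let $\Pi$ be the next piece, and fix $b\in\Pi$. All pieces within distance $s_{j+2}=1024s_j$ of $\Pi$ lie in $B(b,1026s_j)$. By **Lemmas 3** and **4**, there are at most $cN_j$ of them, including $\Pi$. Forbid each color that already appears $4c$ or more times among them. This forbids fewer than $N_j/4$ colors.

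If $\ell\ge1$, also forbid the colors of all pieces within distance $s_j$ of $\Pi$. These pieces lie in $B(b,3s_j)$, so by **Lemma 4** there are at most $\mu_j(b)$ of them. Since $b\in L_{j+1}$, we have $b\notin Z_j$, and hence $\mu_j(b)<N_j/4$.

Some color remains, and we assign it to $\Pi$. Property (b) is immediate. If (a) failed, the last of $4c+1$ offending pieces to be colored would have received a forbidden color.

*Step 4: codes.* Let $h$ belong to the piece $\Pi$ of the layer $L_\ell$, with $j$ as above. Its code has three parts:

- one bit for the parity of $\ell$;
- $5\kappa(t-j)-1$ bits for the color of $\Pi$;
- the $5\kappa j$-bit code that induction assigns to the restriction of $h$ to $\mathrm{DIS}(\Pi)$.

The total length is $5\kappa t$. The code does not record $\ell$ itself. Still, two labelings with the same code and the same layer lie in pieces of the same color. If they also share a piece, they have the same inductive code.

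*Step 5: thinness.* Let $E$ be a nonempty set of labelings with a common code and diameter at most $s_i$. We may assume $i\le t$, since otherwise $E$ already has diameter at most $s_{i-1}$. Let $\ell$ be the largest index of a layer that meets $E$.

Suppose first that $\ell\ge i+1$. The layers meeting $E$ have the same parity, so (3) gives $E\subseteq L_\ell$. By (b), $E$ lies in a single piece. Its restriction therefore lies in a single class of the inductive partition, which supplies the required decomposition with the same $M$.

Suppose instead that $\ell\le i$. If $i=0$, then (a) covers $E$ by $4c$ pieces of width at most $s_0$. If $i\ge1$, then $E$ meets at most one of $L_i$ and $L_{i-1}$. By (a), that part of $E$ is covered by $4c$ pieces of width at most $s_{i-1}$.

Any remaining member of $E$ lies within $2s_{i-2}$ of some $z\in Z_{i-2}$. For a fixed $e\in E$, this $z$ lies in $B(e,1026s_{i-2})$. By (2), the remaining members are covered by $4c^2$ balls of radius $9s_{i-2}$. Each ball has diameter at most $18s_{i-2}\le s_{i-1}$. In total we have used at most $4c+4c^2\le M$ sets. ∎

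### D. Query bounds

**Theorem 2.** *For all $n>d$ and all integers $1\le K\le n^d$,*
$$Q_d(n,K)+1=\Theta\!\left(\frac{n}{K^{1/\kappa}}+\log\frac{2n^d}{K}\right).$$

*Proof.* The lower bound is proved in Section IV. For the upper bound, take
$$t=\min\{\lfloor(\log K)/(5\kappa)\rfloor,\ \lceil\log_{32}n\rceil\},\qquad q=\lceil n/32^t\rceil\le1+32nK^{-1/\kappa}.$$
**Theorem 1** and **Lemma 2** give a scheme with at most $K$ biases and $O(nK^{-1/\kappa}+\log n)$ queries.

Now let $s=\lceil c_032^\kappa n^d/K\rceil$. If $s>n$, then $\log n=O(\log(2n^d/K))$ and we are done. Otherwise, **Lemma 3** with $R=n/s$ splits $\mathcal H(P)$ into at most $c_0(n/s)^d$ sets of width at most $s$. Apply **Theorem 1** on each disagreement region, with $q=1$ and $t=\lceil\log_{32}s\rceil$. The number of biases is at most
$$c_0(n/s)^d(32s)^\kappa\le c_032^\kappa n^d/s\le K,$$
and **Lemma 2** uses $O(1+\log s)=O(\log(2n^d/K))$ queries. ∎

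We can also measure the source in labeled examples. As in sample compression [4], suppose that it chooses at most $m$ pool points by a rule agreed upon in advance, and reveals them with their labels.

**Corollary 1.** *For fixed $m$ and $n\to\infty$, the optimal worst-case number of further queries is*

| Source examples | Target queries |
|---|---|
| $0\le m<\kappa$ | $\Theta(n^{1-m/\kappa})$ |
| $\kappa\le m<d$ | $\Theta(\log n)$ |
| $m\ge d$ | $O(1)$ |

*Proof.* It suffices to treat $m\le d$. There are at most $(2n+1)^m$ possible source samples. Conversely, the choice of points alone can name any of $\binom nm$ biases. Both quantities are $\Theta(n^m)$, so **Theorem 2** applies. ∎

**Implication:** The first term of **Theorem 2** is the cost of the cold start, and every $\kappa$ bits from the source halve it. The second term is the information that remains to be learned. After $\kappa\log n$ bits, the first term is constant, although about $\lceil d/2\rceil\log n$ bits may still be unknown. In $\mathbb{R}^3$, for example, one source example already permits logarithmic active learning.

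The result also controls target risk. If the target domain is linearly separable, draw a pool of size $n=O(\epsilon^{-1}\log(1/(\epsilon\delta)))$. With probability $1-\delta$, every linear classifier consistent with the pool has risk at most $\epsilon$ [20]. So $\kappa$ examples and $O(\log n)$ queries reach risk $\epsilon$ under any marginal distribution.

### E. Conservative learners and high dimensions

IWAL CAL does not run tournaments. Its query bound depends on the *disagreement coefficient* [21]. For a bias $\mathcal C$ under the uniform distribution on $P$, this coefficient is at most
$$\theta(\mathcal C)=\max_{h\in\mathcal C}\ \sup_{r>0}\ |\mathrm{DIS}(\mathcal C\cap B(h,r))|/r.$$
Without a source, $\theta$ can be as large as $n$.

**Theorem 3.** *For every pool and every integer $A\ge2$, the set $\mathcal H(P)$ can be partitioned into at most $n^{\kappa+\log_Ac}$ biases with $\theta\le A$. Some pools require $\Omega((n/A)^\kappa)$ such biases.*

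*Proof.* The lower bound is proved in Section IV. Let $t\ge0$ be least with $n\le A^{t+1}$, and regard $\mathcal H(P)$ as one piece of level $t+1$. For $j=t,\ldots,1$, divide each piece of level $j+1$ by a minimum $A^j$-partition into pieces of level $j$.

Apply **Lemma 3** with $R=3$ on the parent's disagreement region, followed by **Lemma 4**. Each piece has at most $cA^\kappa$ siblings within distance $A^j$, counting itself. We can therefore color the siblings greedily with $cA^\kappa$ colors, keeping those of equal color more than $A^j$ apart. Let a bias consist of all labelings with the same sequence of $t$ colors. Since $A^t\le n$, there are at most $(cA^\kappa)^t\le n^{\kappa+\log_Ac}$ biases.

Two members of a bias $\mathcal C$ in different pieces of level $i$ are more than $A^i$ apart, as we see from the highest level that separates them. Suppose $A^{i-1}\le r<A^i$ with $1\le i\le t+1$. For $h\in\mathcal C$, the set $\mathcal C\cap B(h,r)$ then lies in one piece of level $i$, so its width is at most $A^i\le Ar$. For $r<1$ the width is zero, and for $r\ge A^{t+1}$ it is at most $n\le r$. ∎

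**Implication:** Allow arbitrary labels on $P$, and let the source name the bias containing a best linear classifier, whose risk is $\epsilon^*$. Run IWAL CAL within that bias on $T$ uniform draws from $P$. It keeps its usual excess risk guarantee. By [3], with probability $1-\delta$ its expected number of queries is
$$O\big(\theta\,(\epsilon^*T+\sqrt{C_0T\log T}+C_0\log^3T)\big),\qquad C_0=O(\log(|\mathcal H(P)|/\delta)).$$
For any fixed $\eta>0$, a source of $(\kappa+\eta)\log n$ bits makes $\theta$ constant. A source of $(\kappa-\eta)\log n$ bits cannot always do so.

The constants so far grow rapidly with $d$. A small increase in source information removes this growth.

**Theorem 4.** *For every $\eta\in(0,1]$ there is an integer $a$, independent of $d$ and $n$, such that every pool has a scheme with at most $n^{(1+\eta)\kappa}$ biases and $d^a(1+\log n)$ queries.*

*Proof.* Implicit constants in this proof are absolute. A small perturbation preserves all linear labelings, so assume that $P$ is in general position. Put $r=d^a$, with $a\ge2$. Let $U$ be the set of points whose labels are undetermined. If $|U|\le r$, query all of them. Otherwise, perform the following round.

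Say that $x$ *crosses* a simplicial cone in $\mathbb{R}^{d+1}$ if $w\cdot(x,1)$ takes both signs on the cone. The set of crossing points is the intersection of two unions of $d+1$ halfspaces, so these sets have VC dimension $O(d^3)$. By the $\epsilon$-net theorem [22], some $r$ points of $U$ meet every such set that contains more than $|U|/S$ points of $U$. Here $S=r/(Cd^3\log r)$ for an absolute constant $C\ge1$. Query these $r$ points.

The consistent weight vectors form the interior of a cone over a simple $d$-polytope with at most $r$ facets. By the upper bound theorem [22], this polytope has at most $2r^\kappa$ vertices. Its barycentric subdivision therefore has at most $2\,d!\,r^\kappa\le(d^3r)^\kappa$ simplices. The source names one whose cone has a weight vector for $f$ in its interior. No point of the net crosses this cone. Hence at most $|U|/S$ points of $U$ cross it, and all other labels are determined.

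Choose $a$ so large that, for every $d\ge2$, we have $d^3\le r^{\eta/8}$ and $C\log r\le r^{\eta/8}$. Then $S\ge r^{1-\eta/4}\ge2$ and $S^{1+\eta}\ge d^3r$. Every round begins with $|U|>r\ge S$, so the maximum number $k$ of rounds satisfies $S^k\le n$. The procedure is deterministic, so the source can announce all of its choices in advance. There are at most $(d^3r)^{\kappa k}\le n^{(1+\eta)\kappa}$ announcements and at most $r(k+1)\le d^a(1+\log n)$ queries. ∎

## IV. Worst-Case Pools

Since our claims concern the worst case, we complete the analysis with explicit pools in place of experiments. The arguments are standard decision tree counts.

### A. Data

**Circles:** This pool is a product of the example in [1]. For each $j\le\kappa$, place $\lfloor n/\kappa\rfloor$ points on the unit circle in coordinates $2j-1$ and $2j$. Put any leftover points close to the origin. Choose one point from each circle, and let $w$ be their sum. For small enough $\xi>0$, the classifier $\operatorname{sign}(w\cdot x-1+\xi)$ is positive exactly on the chosen points. This gives $\lfloor n/\kappa\rfloor^\kappa$ *sparse* labelings.

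**General position:** Any $n>d$ points in general position have $2\sum_{i=0}^{d}\binom{n-1}{i}\ge\binom nd$ linear labelings [23].

### B. Results

Consider a $(K,Q)$-scheme, and assume without loss of generality that no query is repeated. Within one bias, the learner's output is determined by which of its queries receive positive answers. A sparse labeling produces at most $\kappa$ positive answers, so each bias contains at most $\sum_{j\le\kappa}\binom Qj\le(Q+1)^\kappa$ sparse labelings. On any pool, each bias contains at most $2^Q$ labelings. The two pools therefore give
$$Q_d(n,K)+1\ge\frac{\lfloor n/\kappa\rfloor}{K^{1/\kappa}},\qquad Q_d(n,K)\ge\log\frac{\binom nd}{K}.$$
Together with $Q_d(n,K)\ge0$, these prove the lower bound in **Theorem 2**. The same counts hold for each setting of any shared random bits. Hence the bounds extend, with $2K$ in place of $K$, to randomized schemes that succeed with probability $1/2$.

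For **Theorem 3**, note that any two sparse labelings are within distance $2\kappa$. In a bias with $\theta\le A$, the sparse labelings therefore have a disagreement region of at most $2\kappa A$ points. Their positive points all lie in a set of size at most $2\kappa A+\kappa$, so there are at most $(3\kappa A)^\kappa$ of them. Thus $\Omega((n/A)^\kappa)$ biases are needed. ∎

VC dimension alone cannot explain the exponent $\kappa$. The class of all labelings with at most $d$ positive points has VC dimension $d$ and $\Theta(n^d)$ members. For that class, the first count gives $Q+1=\Omega(n/K^{1/d})$, so a source must supply nearly all $d\log n$ bits before logarithmically many queries suffice.

## V. Discussion

For linear classifiers, transfer learning must supply about half of the worst-case description of the target, and label queries can then recover the rest at logarithmic cost. The same exponent determines when the disagreement coefficient becomes bounded. At the level of exponents, a conservative learner therefore needs no more help than an aggressive one.

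Our upper bounds describe an ideal source. It knows the target, and in **Corollary 1** its examples act as a code. Some such convention is unavoidable: on a circle with all labels negative, fewer than $n$ labeled points always leave another consistent classifier. We do not show that a random sample from a related task finds the right bias, and the learner may not notice if it is given the wrong one. We also make no claim that the partition in **Theorem 1** can be computed efficiently.

Two questions remain open. The first is whether $O(n^\kappa)$ biases suffice for a bounded disagreement coefficient, which would close the gap in **Theorem 3**. The second is whether the $\kappa$ source examples can always be chosen among the target's support vectors, which would give the optimal bias a direct geometric meaning.
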